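\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{\pm1\}^d}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}

\title{Robust Learning from the Existence\\ of a Certified Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bubeck, Lee, Price and Razenshteyn (arXiv:1811.06418) proposed that a task can have a small, maximally robust classifier which no efficient algorithm can learn. We prove that this cannot happen, beyond quasi-polynomial time, when the robustness is \emph{certifiable}. Suppose that (i) one class is uniform on the hypercube, as in their example, or more generally comes from a given Lipschitz generative model, the other class being arbitrary; and (ii) some polynomial-size network, of any depth and with any weights, is certified to be maximally robust by a layerwise Lipschitz bound, a linear or semidefinite relaxation, or polynomial-size branch and bound. Then a maximally robust classifier, with essentially the same certified accuracy, can be learned in quasi-polynomial time. A single algorithm competes with all such networks and verifiers.
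\end{abstract}

\section{Introduction}
Background on computational explanations of adversarial examples can be found in \cite{BPR,BLPR,DNV}. Those papers construct tasks on which robust learning is hard. Our aim here is the converse. We show that, for a large class of tasks, the existence of a network whose robustness can be \emph{proved} by current verification methods already makes robust learning tractable.

We first fix the setting. A task is a pair of distributions $\cD_0,\cD_1$ on $\R^n$. A classifier $A\subset\R^n$ is $r$-robust if
\begin{equation}\label{eq:robust}
\Prob_{x\sim\cD_1}\big(B(x,r)\subset A\big)\ge0.99\quad\text{and}\quad\Prob_{x\sim\cD_0}\big(B(x,r)\cap A=\emptyset\big)\ge0.99,
\end{equation}
where $B(x,r)$ is the Euclidean ball. It is \emph{maximally robust} if $r$ is comparable to the diameter of the data. Four possible reasons for a failure to achieve \eqref{eq:robust} were listed in \cite{BPR}:
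\begin{enumerate}
\item The task has no robust classifier.
\item It has one, but the sample is too small to identify it.
\item The sample suffices, but the computation is infeasible.
\item An efficient algorithm exists and has not been discovered.
\end{enumerate}
In support of hypothesis 3, the paper \cite{BLPR} (henceforth BLPR) takes $\cD_0$ uniform on the hypercube and $\cD_1$ the output of a trapdoor pseudorandom generator. As noted in \cite{DNV}, the efficient classifier of BLPR is only known to tolerate a few bit flips. The example can be repaired by encoding both classes \cite{DNV}, or, keeping $\cD_0$ uniform, by a pseudorandom code \cite{CG}. Some such codes are conjectured to be subexponentially secure \cite{CGGMW}. So one does not expect a quasi-polynomial learner, even when $\cD_0$ is uniform and a small maximally robust network exists.

A large part of robust machine learning asks for more than robustness. It asks for a network together with a proof of robustness at each test point \cite{Cisse,Anil,Meunier,LipSDP,WK,CROWN,IBP,RSL,Bunel}. Our main result, Theorem \ref{thm:main}, is that this changes the picture. Let $\cD_0$ be uniform, or the output of any given Lipschitz generative model, and let $\cD_1$ be arbitrary. Write $\Delta$ for the scale of the data. If some network of size $s$ is certified at radius $r$, then a classifier with essentially the same accuracy, robust at radius almost $r/2$, can be learned in time
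\[
\exp\big((\Delta/r)^4\cdot\mathrm{polylog}(s)\big).
\]
Neither the depth nor the weights enter this bound. For networks that are Lipschitz by construction, the factor $2$ in the radius is not lost either.

Earlier efficient robust learners treat halfspaces \cite{MGDS}, polynomial threshold functions \cite{ADV}, or Gaussian \emph{marginals} \cite{LMV}. In the last case concentration of measure limits the radius to $O(1)$, against a diameter of order $\sqrt n$. Kernel methods learn norm-bounded networks at a cost that grows at least exponentially with the depth \cite{ZLJ}. We know of no earlier subexponential algorithm in our setting, even for non-robust accuracy.

The proof reads a family of certificates as a positive semidefinite factorization, as in the theory of extended formulations \cite{Yan,LRS}. Factorizations of shifted distance matrices were studied by Hrube\v s \cite{Hru}. The use of entropy to approximate a factor by low-degree squares is due to Lee, Raghavendra and Steurer \cite{LRS}. Kothari and Lin \cite{KL} recently used noise in this context to get exponential lower bounds (see also \cite{BI}). Our Lemma \ref{lem:noise} is in the same spirit, and we claim no priority for that idea. Here these tools produce an algorithm.

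Section \ref{sec:addendum} defines certificates and states the theorem. Section \ref{sec:sos} shows that all the certificates of a network can be replaced by one low-degree polynomial. Section \ref{sec:learn} shows how to learn such a polynomial.

\section{An addendum to hypothesis 3}\label{sec:addendum}
For certified defenses, the relevant form of hypothesis 3 is the following.
\begin{enumerate}
\item[3'.] A small network with short proofs of robustness exists, but learning a robust classifier is infeasible.
\end{enumerate}
To discuss it we need a notion of proof. A \emph{network of size $s$} is any list of functions $\phi_1,\dots,\phi_s:\R^n\to\R$, called neurons. Its output is $f=\phi_1$, and it predicts the label $1$ where $f>0$. Nothing else is assumed about the neurons.

\begin{definition}\label{def:cert}
Consider a binary tree with at most $s$ nodes, whose inner nodes test conditions $\phi_j(z)\le\theta$ or $\phi_j(z)<\theta$. The \emph{region} of a leaf is the set of $z\in\R^n$ that reach it. The \emph{constraints} of the leaf are $g_0=1$ and the functions $g_i=\pm(\phi_j-\theta)$ along its path, with the signs that make them nonnegative on the region. The tree is a \emph{certificate at $x$ of radius $r$} if each leaf satisfies one of two conditions:
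\begin{enumerate}
\item[(i)] $f>0$ on its region (for instance, the region is empty);
\item[(ii)] on its region,
\begin{equation}\label{eq:leaf}
\|z-x\|^2-r^2=\sum_{i,j}g_i(z)\,g_j(z)\,\sigma_{ij}(z),
\end{equation}
where each $\sigma_{ij}$ is a sum of squares of affine functions of the neurons.
\end{enumerate}
\end{definition}

A certificate proves that $f(z)>0$ whenever $\|z-x\|<r$. The tree, its thresholds and the $\sigma_{ij}$ may depend on $x$ in any way, and their coefficients may be arbitrarily large.

Let us check that the usual verifiers give such certificates. In a ReLU network we list as neurons the inputs, the output, and, for each unit with pre-activation $t$, the functions $t$, $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. A fact such as $t^+\ge0$ becomes a constraint through a test whose other branch is empty.

\paragraph{Lipschitz networks.} Write $[g]=g(z)-g(x)$, and for each unit put $c_t=t^+(z)t^-(x)+t^-(z)t^+(x)$. Since $t^+t^-=0$,
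\[
[t]^2-[t^+]^2=[t^-]^2+2c_t,\qquad [t]^2-[\,|t|\,]^2=4c_t .
\]
Consider the decrease in squared distance across one layer. For a linear map of spectral norm at most one, a ReLU, an absolute value or a sorting activation \cite{Cisse,Anil}, it is a sum of squares plus a nonnegative combination of the $c_t$. The same holds for the residual layer $v\mapsto v-2W^\top(Wv+b)^+$ with $\|W\|\le1$ \cite{Meunier}, where it equals $4\|[t^+]\|^2-4\|W^\top[t^+]\|^2+4\sum_tc_t$. Summing over any number of layers,
\begin{equation}\label{eq:lip}
\|z-x\|^2-[f]^2=(\text{sum of squares})+\sum_t\lambda_tc_t,\qquad\lambda_t\ge0 .
\end{equation}
This is also the identity that LipSDP \cite{LipSDP} searches for. We call a network satisfying \eqref{eq:lip} \emph{Lipschitz by construction}. If $f(x)\ge r$, record all the constraints $t^\pm\ge0$ and then test $f\le0$. On that branch
\[
[f]^2-r^2=\big(f(x)^2-r^2\big)+2f(x)\big(-f(z)\big)+f(z)^2,
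\]
which together with \eqref{eq:lip} gives \eqref{eq:leaf}.

\paragraph{Convex relaxations.} Interval, linear and semidefinite verifiers \cite{IBP,WK,CROWN,RSL} prove a sequence of bounds on neurons, each from the ball and the earlier bounds. The dual solution proving a bound $\phi_l\le\theta$ is an identity
\[
\theta-\phi_l+\lambda\big(\|z-x\|^2-r^2\big)=\sum_{i,j}g_ig_j\sigma_{ij},\qquad\lambda\ge0 .
\]
For the linear methods this uses two observations. First, a linear consequence of the ball satisfies, for a unit vector $a$,
\[
\langle a,z-x\rangle+r+\tfrac1{2r}\big(\|z-x\|^2-r^2\big)=\tfrac1{2r}\|z-x+ra\|^2 .
\]
Second, given $-\alpha\le t\le\beta$, the upper side of the triangle relaxation is the product $(\beta-t^+)(\alpha-t^-)\ge0$. Now test $\phi_l\le\theta$. The branch where the test fails is empty if $\lambda=0$, and is a leaf of type (ii) otherwise. Lower bounds are treated in the same way. Branch and bound \cite{Bunel} adds tests on which both branches continue. In all cases $s$ is polynomial in the number of units and of subproblems.

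\medskip
We do not cover randomized smoothing, nor proofs that multiply the ball constraint by a non-constant polynomial.

It remains to describe the tasks. We say that $\cD_0$ has a \emph{$\Delta$-smooth generator} if it is the law of $\Gamma(u)$ for $u$ uniform in $\cube$, where
\begin{equation}\label{eq:smooth}
\|\Gamma(u)-\Gamma(u')\|^2\le\Delta^2\cdot\frac{|\{i:u_i\ne u_i'\}|}{d}\qquad\text{for all }u,u' .
\end{equation}
The uniform distribution of BLPR is the case $\Gamma(u)=u$, with $\Delta=2\sqrt n$. Smooth generative models in the style of \cite{FFF} are another example. A $\kappa$-Lipschitz function of independent latent variables in $[-1,1]$, sampled from $d$ bits in total, satisfies \eqref{eq:smooth} with $\Delta=2\kappa\sqrt d$. The map $\Gamma$ need not be invertible, and \eqref{eq:smooth} need not be certifiable. Throughout, $C$ is a sufficiently large absolute constant.

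\begin{theorem}\label{thm:main}
Let $\cD_0,\cD_1$ be supported in $B(0,\Delta)$, and let $\cD_0$ have a $\Delta$-smooth generator $\Gamma$ on $d$ bits. Let $0<r\le\Delta$, $0<\eps\le1/4$ and $s\ge\max(n,d,3)$, and suppose that
\begin{equation}\label{eq:k}
k:=\Big\lceil C\Big(\frac{\Delta}{\eps r}\Big)^4\log^{10}s\Big\rceil\le d .
\end{equation}
There is an algorithm which, given these parameters, black-box access to $\Gamma$ and samples from $\cD_1$, runs in time $d^{O(k)}\poly(n)$ and outputs a $1$-Lipschitz function $h:\R^n\to\R$. This function can be evaluated to within $\eps r/2$ in the same time. For every network of size $s$ with $\Prob_{\cD_0}(f\le0)\ge1/s$, the following holds with probability at least $1-\eps$:
\begin{align*}
\Prob_{x\sim\cD_0}\big(h(x)\le\eps r\big)&\ge1-\eps,\\
\Prob_{x\sim\cD_1}\big(h(x)\ge(1-\eps)r\big)&\ge\Prob_{x\sim\cD_1}\big(\text{the network has a certificate at $x$ of radius $r$}\big)-\eps .
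\end{align*}
\end{theorem}

At all of these points the classifier $\{h>r/2\}$ is correct and robust at radius $(\frac12-2\eps)r$, and the value of $h$ certifies this. For $s=\poly(n)$, $r=\Omega(\Delta)$ and constant $\eps$, the running time is quasi-polynomial.

\section{Certificates and sums of squares}\label{sec:sos}
We keep the assumptions of Theorem \ref{thm:main} and fix a network. We rescale so that $r=1$, and we put $T=\eps^2/\Delta^2$. By \eqref{eq:k}, the numbers $\Delta$, $1/\eps$ and $1/T$ are at most $s$.

Expectations and $L^p$ norms of functions on $\cube$ refer to the uniform measure. For matrix-valued functions we use the Frobenius norm pointwise. Let $P_tg(u)=\E\,g(u\xi)$, where the product is coordinatewise and the $\xi_i$ are independent signs with mean $e^{-t}$. Thus $P_t$ multiplies the part of degree $j$ by $e^{-tj}$. Let $\Lambda g$ be the part of $P_Tg$ of degree at most $k$, and define
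\[
a=\Lambda\Gamma,\qquad b=\Lambda\|\Gamma\|^2,\qquad q_x=\Lambda\|x-\Gamma\|^2=\|x\|^2-2\langle x,a\rangle+b .
\]
The polynomial $q_x(u)$ is a low-degree substitute for the squared distance from $x$ to $\Gamma(u)$.

A \emph{pseudo-expectation} $\pE$ is a linear functional on the functions of degree at most $2k$ on $\cube$, such that $\pE1=1$ and $\pE g^2\ge0$ whenever $\deg g\le k$. It satisfies $(\pE g)^2\le\pE g^2$ for such $g$. The goal of this section is the following statement.

\begin{proposition}\label{prop:sos}
Let $X$ be the set of points of $B(0,\Delta)$ at which the network has a certificate of radius $1$. There is a sum of squares $p$ of polynomials of degree at most $k$, with $\E p\le s^{-10}$, such that for every $x\in X$ and every pseudo-expectation $\pE$,
\[
\pE q_x\ge1-2\eps-\sqrt{\pE p}\,.
\]
\end{proposition}

In words, $p$ is negligible on typical seeds, but any attempt to generate a point near $X$ makes $p$ large, and this fact has a low-degree proof. We need three lemmas. The first one removes the trees, in the way that decision lists are turned into large rectangles in communication complexity \cite{IW}. We say that a seed $u$ reaches a node if $\Gamma(u)$ does.

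\begin{lemma}\label{lem:rect}
Let $W\subset\cube$ be nonempty. There is a family $\cW$ of at most $(9s^2)^{\log_2s}$ subsets of $W$, each of size at least $(16s^2)^{-\log_2s}|W|$, with the following property. For every tree as in Definition \ref{def:cert}, there is a set in $\cW$ whose elements all reach the same leaf.
\end{lemma}

\begin{proof}
To each nonempty $V$ we attach at most $8s^2$ subsets, each of size at least $|V|/(16s^2)$, such that the following holds. For every tree, one of these subsets goes entirely to a single leaf, or entirely to a node whose subtree has at most half of the leaves. The lemma follows by starting from $W$ and iterating at most $\log_2s$ times.

If $|V|<8s^2$ we use the singletons. Otherwise let $\beta=\lfloor|V|/(8s^2)\rfloor$ and $V_0=V$. Given $V_i$, define for each neuron its bottom slice and its top slice: the $\beta$ elements of $V_i$ where the neuron is smallest, respectively largest, with ties broken arbitrarily. Let $V_{i+1}$ be $V_i$ with these $2s$ slices removed. Then $|V_{s+1}|\ge|V|-2s(s+1)\beta\ge|V|/2$. We attach to $V$ the sets $V_0,\dots,V_s$ and their slices.

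Fix a tree. A test that is constant on $V_i$ is constant on all later sets, and there are at most $s$ tests. So for some $i\le s$, every test that is non-constant on $V_i$ is also non-constant on $V_{i+1}$. Descend from the root as long as the tests are constant on $V_i$. If we arrive at a leaf, take $V_i$. Otherwise we arrive at a test that has both outcomes on $V_{i+1}$. For the neuron being tested, the whole bottom slice of $V_i$ then goes to one child and the whole top slice to the other. Take the slice that goes to the child with fewer leaves.
\end{proof}

The second lemma approximates a noisy function in $L^4$, which will let us approximate its square in $L^2$. The method is that of \cite{MN,EI}.

\begin{lemma}\label{lem:L4}
Let $H:\cube\to[-1,1]$ and $0<t\le1$. For every $\ell$ there is a polynomial $H'$ of degree at most $\ell$ with $\|P_tH-H'\|_4\le4t^{-2}e^{-\ell t^2/3}$.
\end{lemma}

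\begin{proof}
For complex $z$, let $N_z$ multiply the part of degree $j$ by $z^j$. Consider $N_{\tanh\zeta}$ on the strip $0\le\operatorname{Im}\zeta\le\pi/4$. On the lower edge it is an averaging operator, hence a contraction of $L^\infty$. On the upper edge $|\tanh\zeta|=1$, so it is a contraction of $L^2$. By Stein's interpolation theorem \cite{Stein}, it is a contraction of $L^{2/\theta}$ when $\operatorname{Im}\zeta=\theta\pi/4$. Using also complex conjugation, we get $\|N_{\tanh\zeta}H\|_4\le1$ for $|\operatorname{Im}\zeta|<\pi/8$.

The map $w=\tanh2\zeta$ sends this last strip conformally onto the unit disc. The function $z(w)=\tanh\zeta$ has real Taylor coefficients and vanishes at $0$. Hence $N_{z(w)}H=\sum_iw^iH_i$, where $H_i$ is a real polynomial of degree at most $i$, and Cauchy's estimate gives $\|H_i\|_4\le1$. The point $z=e^{-t}$ corresponds to $w=1/\cosh t\le e^{-t^2/3}$, and $1-w\ge t^2/4$. Take $H'=\sum_{i\le\ell}w^iH_i$.
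\end{proof}

The third lemma says that noise turns any bounded positive semidefinite function into a low-degree sum of squares, up to a very small error.

\begin{lemma}\label{lem:noise}
Let $B$ map $\cube$ to symmetric $m\times m$ matrices with $0\preceq B\preceq I$, and let $0<\delta\le1/2$. There are symmetric matrices $G_i$, whose entries are polynomials of degree $O\big(T^{-2}\log^5\frac m{\delta T}\big)$, such that $\|P_TB-\sum_iG_i^2\|_2\le\delta$.
\end{lemma}

\begin{proof}
Let $\eta=(\delta/m)^{c}$ and $J=\lceil c\log^2(1/\eta)\rceil$ for a large absolute constant $c$, and let $P=P_{T/J}$. For a function $R$ with $0\preceq R\preceq I$ put
\[
\tau(R)=\tfrac1m\E\Tr R,\qquad S(R)=-\tfrac1m\E\Tr(R\log R).
\]
By concavity, $0\le S(R)\le\tau(R)\log(1/\tau(R))$. We use two inequalities:
\begin{equation}\label{eq:two}
(P\sqrt R)^2\preceq PR,\qquad\qquad S(PR)-S(R)\ge\tau(R)-\tau\big((P\sqrt R)^2\big).
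\end{equation}
The first says that the variance of a random symmetric matrix is positive semidefinite. For the second, start from the scalar inequality $\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$. Expanding in the two eigenbases gives
\[
\Tr(Y\log Y-Y\log Z-Y+Z)\ge\|\sqrt Y-\sqrt Z\|_F^2
\]
for positive semidefinite $Y,Z$ with $\ker Z\subset\ker Y$. Take $Y=R(u\xi)$ and $Z=PR(u)$, and average over $u$ and $\xi$. The left side becomes $m(S(PR)-S(R))$. The right side can only decrease if we replace $\sqrt Z$ by $P\sqrt R(u)$, the conditional mean of $\sqrt Y$. It then equals $m(\tau(R)-\tau((P\sqrt R)^2))$. This proves \eqref{eq:two}.

Now let $R_0=B$, $F_j=P\sqrt{R_j}$, and
\[
R_{j+1}=\begin{cases}PR_j-F_j^2&\text{if }\tau(F_j^2)\ge\tau(R_j)/2,\\ PR_j&\text{otherwise.}\end{cases}
\]
By \eqref{eq:two} we always have $0\preceq R_j\preceq I$. A step of the first kind at least halves $\tau$. A step of the second kind preserves $\tau$ and increases $S$ by at least $\tau/2$. As long as $\tau>\eta$, there are therefore at most $2\log(1/\eta)$ consecutive steps of the second kind. It follows that $\tau(R_J)\le\eta$, and so $\|R_J\|_2\le\sqrt{m\eta}$. Unrolling the recursion,
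\[
P_TB=R_J+\sum_{j\text{ of the first kind}}P^{J-1-j}(F_j^2).
\]

The entries of $\sqrt{R_j}$ lie in $[-1,1]$. Lemma \ref{lem:L4} with $t=T/J$ gives a symmetric matrix $F_j'$, of the degree claimed, whose entries are within $\eta$ of those of $F_j$ in $L^4$. By H\"older's inequality,
\[
\|F_j^2-F_j'^2\|_2\le\|F_j-F_j'\|_4\big(\|F_j\|_4+\|F_j'\|_4\big)\le3m^2\eta .
\]
Each $P^i(F_j'^2)$ is an average of squares of translates of $F_j'$, so it is a sum of squares of the required form. The total error is at most $3Jm^2\eta+\sqrt{m\eta}\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sos}]
Apply Lemma \ref{lem:rect} to $W=\{u:f(\Gamma(u))\le0\}$, which has measure at least $1/s$. For some $L=O(\log^2s)$, we obtain at most $e^L$ sets, each of measure at least $e^{-L}$. For $V\in\cW$, let $X_V$ consist of the $x\in X$ having a certificate in which all of $V$ reaches one leaf. These sets cover $X$. Let $\delta=e^{-L}s^{-c'}$, where $c'$ is a large absolute constant, chosen before $C$. We will construct a polynomial $p_V$ that works for all $x\in X_V$ and has $\E p_V\le s^{O(1)}\delta^2$. Then $p=\sum_Vp_V$ proves the proposition.

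Say that a function of $(x,u)$ has a \emph{factorization of size $m$} if it equals $\Tr(A(x)B(u))$ for positive semidefinite $m\times m$ matrices $A(x)$, $B(u)$. Sizes add under sums.

\emph{Step 1: a factorization on $V$.} Let $x\in X_V$. The leaf reached by $V$ is of type (ii), because $f\le0$ on $\Gamma(V)$. Each of its constraints is nonnegative on $\Gamma(V)$. It is therefore a nonnegative combination of the $2s+1$ functions
\[
1,\qquad\phi_j-\min_{\Gamma(V)}\phi_j,\qquad\max_{\Gamma(V)}\phi_j-\phi_j,
\]
which are nonnegative on $\Gamma(V)$ and do not depend on $x$. Let $\bar\phi=(1,\phi_1,\dots,\phi_s)$. Use one block $\psi\psi'\,\bar\phi\bar\phi^\top$ for each pair $\psi,\psi'$ of these functions. Then \eqref{eq:leaf} shows that $\|x-\Gamma(w)\|^2-1$ has a factorization of size $(2s+1)^2(s+1)$ on $X_V\times V$.

\emph{Step 2: extension to all seeds.} For $u\in\cube$, let $w(u)\in V$ be closest to $u$ in Hamming distance, let $D(u)$ be this distance, and let $\rho(u)=\|\Gamma(u)-\Gamma(w(u))\|$. By the bounded differences inequality, $D$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2/d}$. Since $D=0$ on $V$, we get $\E D\le\sqrt{dL/2}$. This is at most $Td/2$, because $T^2d\ge C\log^{10}s$ by \eqref{eq:k}. So by \eqref{eq:smooth},
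\[
\Prob(\rho>\eps)\le\Prob(D>Td)\le e^{-T^2d/2}\le\delta^2 .
\]
Let $e=(1+1/\eps)\max(\rho^2-\eps^2,0)$, so that $\|e\|_2\le s^{O(1)}\delta$, and define
\[
F(x,u)=(1+\eps)\|x-\Gamma(u)\|^2-(1-\eps-\eps^2)+e(u).
\]
With $w=w(u)$, expanding the squares shows that
\begin{align*}
F(x,u)=\big(\|x-\Gamma(w)\|^2-1\big)&+\Big\|\sqrt\eps\,(x-\Gamma(u))-\frac{\Gamma(u)-\Gamma(w)}{\sqrt\eps}\Big\|^2\\
&+(1+1/\eps)\max\big(\eps^2-\rho(u)^2,0\big).
\end{align*}
The first term is covered by Step 1. The second is a sum of $n$ expressions $(\alpha(x)-\beta(u))^2$, each with a factorization of size $2$. The third has a factorization of size $1$. Hence $F=\Tr(A(x)B(u))$ on $X_V\times\cube$, with size $m=s^{O(1)}$. Moreover $F\le s^{O(1)}$.

\emph{Step 3: rescaling} (compare \cite{BDP}). Restricting to a subspace, we may assume that the convex hull of the matrices $B(u)$ contains an invertible matrix. Let $\bar B$ maximize the determinant on this hull. First-order optimality gives $\Tr(\bar B^{-1}B(u))\le m$ for all $u$. Replace $B$ by $\bar B^{-1/2}B\bar B^{-1/2}/m$ and $A$ by $m\bar B^{1/2}A\bar B^{1/2}$. This preserves $F$, and now $B\preceq I$ and
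\[
\|A(x)\|_F\le\Tr A(x)\le K:=m\sup F=s^{O(1)} .
\]

\emph{Step 4: noise.} Apply Lemma \ref{lem:noise}. Since $\log\frac m{\delta T}=O(\log^2s)$, the matrices $G_i$ have degree at most $k/2$. Thus $Z=\Lambda B-\sum_iG_i^2$ is the part of degree at most $k$ of $P_TB-\sum_iG_i^2$, and $\|Z\|_2\le\delta$. Applying $\Lambda$ to $F(x,\cdot)$ gives the polynomial identity
\[
(1+\eps)q_x-(1-\eps-\eps^2)+\Lambda e=\sum_i\|A(x)^{1/2}G_i\|_F^2+\Tr(A(x)Z).
\]
Put $p_V=2(\Lambda e)^2+2K^2\|Z\|_F^2$. This does not depend on $x$, and $\E p_V\le s^{O(1)}\delta^2$. For any pseudo-expectation,
\[
(1+\eps)\pE q_x\ge1-\eps-\eps^2-\sqrt{\pE(\Lambda e)^2}-K\sqrt{\pE\|Z\|_F^2}\ge1-\eps-\eps^2-\sqrt{\pE p_V}\,.
\]
Finally, $1-\eps-\eps^2\ge(1+\eps)(1-2\eps)$.
\end{proof}

\section{Robust learning and pseudo-expectations}\label{sec:learn}
The polynomial of Proposition \ref{prop:sos} depends on a network that we do not know. However, it lies in a known convex set of dimension $d^{O(k)}$. We search this set by adversarial training, against an adversary that plays pseudo-expectations. We keep the normalization $r=1$. We prove Theorem \ref{thm:main} with $4\eps$ in place of $\eps$ in the conclusions, which suffices after enlarging $C$.

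Let $v(u)$ be the vector of the $N\le d^k$ multilinear monomials of degree at most $k$. A pseudo-expectation is described by its moment matrix $M=\pE\,vv^\top$. These are exactly the positive semidefinite matrices with unit diagonal whose entry $(S,S')$ depends only on the symmetric difference of $S$ and $S'$. They form a compact convex set with the identity in its relative interior, and $\|M\|_F\le N$. Sums of squares of polynomials of degree at most $k$ are the functions $p_Q=v^\top Qv$ with $Q\succeq0$. They satisfy $\E p_Q=\Tr Q$ and $\pE p_Q=\langle Q,M\rangle$.

\paragraph{Estimating the generator.} The algorithm first estimates the Fourier coefficients of $a$ and $b$ by empirical averages over random seeds. By Markov's inequality, $\poly(N,\Delta/\eps)$ seeds give polynomials $\hat a,\hat b$ of degree at most $k$ such that, with probability at least $1-\eps$,
\begin{equation}\label{eq:est}
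4\Delta^2\|\hat a-a\|_2^2+\|\hat b-b\|_2^2\le\eps^{10}.
\end{equation}
We condition on this event. Let $\hat q_z=\|z\|^2-2\langle z,\hat a\rangle+\hat b$. With $p$ from Proposition \ref{prop:sos}, the sum of squares $p^*=3\big(p+4\Delta^2\|\hat a-a\|^2+(\hat b-b)^2\big)$ has $\E p^*\le6\eps^{10}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pstar}
\pE\hat q_x\ge1-2\eps-\sqrt{\pE p^*}\qquad\text{for all }x\in X\text{ and all }\pE .
\end{equation}

\paragraph{The hypotheses.} For $Q$ in the convex set $\mathcal Q=\{Q\succeq0:\Tr Q\le\eps^3\}$, define
\[
\Psi_Q(z,\pE)=\max\big\{\|z-\pE\hat a\|^2,\ \pE\hat q_z,\ \pE p_Q\big\},\qquad h_Q(z)=\min_{\pE}\sqrt{\Psi_Q(z,\pE)} .
\]
The function $\Psi_Q$ is convex in $\pE$, so the ellipsoid method minimizes it to the accuracy we need in time $\poly(N,n)$. For fixed $\pE$, the difference $\pE\hat q_z-\|z-\pE\hat a\|^2$ does not depend on $z$. Hence $\sqrt{\Psi_Q}$ has the form $\max\{\sqrt{\|z-z_0\|^2+c_1},c_2\}$ with $c_1\ge0$, which is $1$-Lipschitz in $z$. Therefore $h_Q$ is $1$-Lipschitz.

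\paragraph{Every hypothesis is small on $\cD_0$.} Take $z=\Gamma(u)$, and let $\pE$ be evaluation at $u$. Suppose first that $\hat a$ and $\hat b$ were replaced by $P_T\Gamma$ and $P_T\|\Gamma\|^2$. By Jensen's inequality and \eqref{eq:smooth}, the first two terms of $\Psi_Q$ would then be at most
\begin{equation}\label{eq:stable}
\E_\xi\|\Gamma(u)-\Gamma(u\xi)\|^2\le\Delta^2T/2=\eps^2/2 .
\end{equation}
Truncation at degree $k$ changes these two functions by at most $e^{-Tk}\Delta^2\le s^{-10}$ in $L^2$. With \eqref{eq:est}, this gives $\|\hat a-P_T\Gamma\|_2\le\eps^5/\Delta$ and $\|\hat b-P_T\|\Gamma\|^2\|_2\le2\eps^5$. So, outside a set of measure at most $128\eps^6\le\eps$, the two pointwise errors are at most $\eps^2/(8\Delta)$ and $\eps^2/4$. The first two terms of $\Psi_Q$ are then at most $\eps^2$. Also $p_Q(u)\le\eps^2$ outside a set of measure at most $\eps$. Thus for every $Q\in\mathcal Q$,
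\begin{equation}\label{eq:D0}
\Prob_{x\sim\cD_0}\big(h_Q(x)\le\eps\big)\ge1-2\eps .
\end{equation}

\paragraph{Training.} Start from $Q_1=0$. For $t=1,\dots,N^2$:
\begin{enumerate}
\item Draw $x_t\sim\cD_1$. Find $\pE_t$, with moment matrix $M_t$, such that $\Psi_{Q_t}(x_t,\pE_t)\le h_{Q_t}(x_t)^2+\eps$.
\item If $\Psi_{Q_t}(x_t,\pE_t)<1-3\eps$, call the round an \emph{attack}, and let $Q_{t+1}$ be the Euclidean projection of $Q_t+M_t/N^2$ onto $\mathcal Q$. Otherwise let $Q_{t+1}=Q_t$.
\end{enumerate}
Output $h=h_{Q_t}$ for a uniformly random $t$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The running time is $\poly(N,n)$, and the claim about $\cD_0$ is \eqref{eq:D0}. Write $p^*/\eps^4=p_{Q^*}$ with $Q^*\succeq0$. Then $\Tr Q^*\le6\eps^6\le\eps^3$, so $Q^*\in\mathcal Q$. We follow the usual analysis of online gradient ascent \cite{Zin}. In an attack round,
\[
\|Q_{t+1}-Q^*\|_F^2\le\|Q_t-Q^*\|_F^2-\frac2{N^2}\langle Q^*-Q_t,M_t\rangle+\frac1{N^2}.
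\]
Sum over the rounds, and use $\|Q^*\|_F\le1$ and the fact that $\langle Q_t,M_t\rangle\le1$ in an attack. This gives
\[
\sum_{\text{attacks}}\langle Q^*,M_t\rangle\le2N^2 .
\]
Every term is nonnegative. In an attack with $x_t\in X$ we have $\pE_t\hat q_{x_t}<1-3\eps$, so \eqref{eq:pstar} gives $\pE_tp^*\ge\eps^2$, and the term is at least $\eps^{-2}$. Hence at most a $2\eps^2$ fraction of the rounds are attacks with $x_t\in X$.

The round is an attack whenever $h_{Q_t}(x_t)^2<1-4\eps$, and $x_t$ is independent of $Q_t$. So the quantity
\[
\Prob_{x\sim\cD_1}\big(x\in X\text{ and }h(x)<1-4\eps\big)
\]
has expectation at most $2\eps^2$ over the run of the algorithm. By Markov's inequality it is at most $\eps$ with probability at least $1-2\eps$. Together with \eqref{eq:est}, the failure probability is at most $3\eps$.
\end{proof}

We end with three consequences.
\begin{enumerate}
\item[a.] \emph{Lipschitz networks of any depth are learnable at their own radius.} Suppose that a network of size $\poly(s)$ is Lipschitz by construction, with $f\ge r$ on a fraction $\beta$ of $\cD_1$ and $f\le-r$ on at least half of $\cD_0$. Then $f+r$ has certificates of radius $2r$ on that fraction of $\cD_1$. Theorem \ref{thm:main} gives a classifier that is robust at radius $(1-4\eps)r$ on a fraction $\beta-\eps$ of $\cD_1$ and a fraction $1-\eps$ of $\cD_0$.

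\item[b.] \emph{Pseudorandom tasks cannot be certified, even with the trapdoor.} Let $\cD_0$ be uniform on $\{\pm1\}^n$, and take $\eps=1/8$ in \eqref{eq:k}. Let $\cD_1$ be any distribution on $\{\pm1\}^n$ under which every nonempty parity of at most $2k$ bits has bias at most $n^{-k}$. Then a network of size $s$ that rejects a $1/s$ fraction of $\cD_0$ has certificates of radius $r$ on at most an $8s^{-10}$ fraction of $\cD_1$.

Indeed, apply Proposition \ref{prop:sos} with $\pE$ the evaluation at the seed $u$ of a certified point $x$. Here $\|x-\Gamma\|^2$ has degree one, so $q_x(u)\le\eps^2/2$ by \eqref{eq:stable}, and therefore $p(u)\ge1/4$. On the other hand, the moment matrix of $\cD_1$ is at most $2I$, so the mean of $p$ under $\cD_1$ is at most $2s^{-10}$. In particular, for a task of the BLPR form with a subexponentially secure generator, certified maximal robustness requires $s\ge\exp(n^{\Omega(1)})$.

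\item[c.] \emph{Polynomial time is not to be expected at radius $\Delta/\log n$.} Make the usual assumption on sparse parities with noise: for a secret random $S\subset[n]$ of size $\lceil\log n\rceil$, polynomially many samples $(y,\nu\prod_{i\in S}y_i)$ are indistinguishable from uniform in polynomial time. Here $y$ is uniform in $\{\pm1\}^n$, and the sign $\nu$ equals $-1$ with probability $1/10$. Let $\cD_0$ be uniform on $\{\pm1\}^{2n}$, and let $\cD_1$ append to $y$ the noisy parities of $n$ independent secret sets. By a hybrid argument, no polynomial-time learner does noticeably better than chance.

For each of the $n$ checks, count the entries equal to $-1$ among its coordinates. This is an affine map, whose linear part has norm $O(\log n)$ with high probability. The folds $t\mapsto|t-2^i|$, for $i$ decreasing to $0$, send even counts to $1$ and odd counts to $0$. The sum of the $n$ results concentrates around $0.9n$ under $\cD_1$ and around $0.5n$ under $\cD_0$. After centering and normalizing, we get a polynomial-size network, Lipschitz by construction, with margin $\Omega(\sqrt n/\log n)$. Theorem \ref{thm:main} learns this task in quasi-polynomial time.
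\end{enumerate}
We do not know whether polynomial time is possible when $r=\Omega(\Delta)$, or whether samples from $\cD_0$ can replace access to its generator.

\end{document}
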